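# Minimal Universal Coordinators for Better Reply Learning in State-based Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The design of additional states for a state-based game is studied. A *coordinator* is a finite automaton that observes the joint action and adds state-dependent transfers to the payoffs, without knowing the payoffs or the transition function. Consider agents with $k$ actions each who follow one-memory better reply with inertia. A coordinator is constructed under which play converges almost surely to a recurrent state equilibrium of the original game, provided only that an equilibrium is reachable from every state. It has $k+d$ states, where $d$ is the least nonnegative integer with $\max\{2^d-1,\,3^d-4d-1\}\ge k$. This number, $k+\log_3k+O(1)$, is proved to be the exact minimum when there are sufficiently many agents. If all states have self-loops, or if the number of agents is fixed, the minimum falls to $\log_2k+O(1)$.

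## 1 Introduction

In game-theoretic control, a designer can shape both the game and the rule by which agents adapt to it. The simplest rules are the easiest to deploy. Under better reply with inertia, for instance, an agent either repeats its action or switches to one that would have done better. This rule converges in weakly acyclic games [1], but it can cycle forever in other games that have a pure Nash equilibrium.

State-based games were introduced by Marden [2], who proved convergence of a better reply process in state-based potential games. Li, Xing, He and Cheng [3] treated general state-based games. Their agents remember two periods and search over all actions whenever the joint action changes. Convergence to a recurrent state equilibrium is obtained under a reachability assumption and a self-loop assumption, and an example shows that the second cannot simply be dropped.

For normal form games, Hart and Mas-Colell [4] showed that two periods of recall suffice for uncoupled learning of pure equilibria and that one does not. Agents' memory is studied further in [5], [6]. Another line of work changes incentives instead. Payments are used to implement outcomes of a known game in [7], and to steer no-regret learners in [8]. The closest result of this kind is [9], where a principal estimates an unknown normal form game through payments and signals and then steers the learners. That principal stores an estimate of the whole payoff table.

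In [2], [3] the state is presented as a resource for coordination. This suggests a question that appears not to have been asked. *If the agents keep the one-memory better reply rule, how many states must be added to make it converge in every game?*

This paper answers the question for added states that are designed without knowledge of the game. With $k$ actions per agent and many agents, the minimum is determined exactly for every $k$, and equals $k+\log_3k+O(1)$. The construction needs only the reachability assumption of [3], which is necessary. It does not depend on the number of agents or of original states, and it charges nothing after a finite time. With self-loops, the minimum is determined to within one state and is only $\log_2k+O(1)$. Thus the self-loop assumption changes the answer exponentially.

Section 2 gives the definitions. Section 3 constructs the coordinator, Section 4 determines the minimal size, and Section 5 concludes. The three parts of the Appendix contain the induced Markov chain, the lemmas, and the proofs of the results.

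## 2 Preliminaries

### 2.1 State-based games

Throughout, $n,k\ge2$ and $K=\{0,1,\dots,k-1\}$.

**Definition 1** [2] *(State-based game).* A state-based game $\mathcal G=\{N,\{A_i\},\{c_i\},X,P\}$ consists of

1. agents $N=\{1,\dots,n\}$ with action sets $A_i=K$, and joint action set $A=K^n$;
2. a finite state set $X$;
3. payoff functions $c_i:A\times X\to\mathbb R$;
4. transition probabilities $P(a;x,x')$ from $x$ to $x'$ under the joint action $a$.

Let $X(a|x)$ be the set of states reachable from $x$ in one or more steps when $a$ is repeated.

**Definition 2** [2] *(Recurrent state equilibrium).* The pair $[a,x]$ is a recurrent state equilibrium (RSE) if $x$ is recurrent for $P(a;\cdot,\cdot)$ and $a$ is a Nash equilibrium of the game $\{c_i(\cdot,x')\}_{i\in N}$ for every $x'\in X(a|x)$.

If $[a,x]$ is an RSE, then so is $[a,x']$ for every $x'\in X(a|x)$.

Three classes $\mathcal N\subset\mathcal L\subset\mathcal R$ of games will be used, all with payoffs normalized to $[0,1]$.

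- $\mathcal R$ consists of the games in which, from every state, some action sequence leads with positive probability to the state of an RSE.
- $\mathcal L$ consists of the games in $\mathcal R$ with $P(a;x,x)>0$ for all $a$ and $x$.
- $\mathcal N$ consists of the one-state games with a pure Nash equilibrium.

The condition defining $\mathcal R$ is equivalent to assumption (i) of the convergence theorem in [3]. Without it, no algorithm converges from every initial state. Assumption (ii) of that theorem asks for self-loops on a certain subset of $X$, so the theorem covers $\mathcal L$.

### 2.2 Learning in state-based games

The strict better reply set of agent $i$ is
$$B_i(a;x)=\{b_i\in A_i:\ c_i(b_i,a_{-i},x)>c_i(a,x)\}.$$
Under *better reply with inertia*, the agents choose independently at time $t$. Agent $i$ repeats $a_i(t-1)$ if $B_i(a(t-1);x(t))$ is empty. Otherwise it repeats with probability $\epsilon_i\in(0,1)$, and with the remaining probability it picks uniformly from that set.

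The *two-memory algorithm* of [3] takes the same step when $a(t-2)=a(t-1)$. When $a(t-2)\ne a(t-1)$, every agent randomizes with full support.

### 2.3 Coordinators

**Definition 3** *(Coordinator).* A coordinator $\mathcal E=\{Y,Q,\{\tau_i\}\}$ consists of a finite set $Y$, transition probabilities $Q(a;y,y')$, and transfers $\tau_i:A\times Y\to\mathbb R$. The elements of $Y$ are called *modes*, to distinguish them from the states of $\mathcal G$.

Attaching $\mathcal E$ to $\mathcal G$ gives the *extended game*. This is the state-based game with state set $X\times Y$, payoffs $c_i(a,x)+\tau_i(a,y)$, and transition probabilities $P(a;x,x')Q(a;y,y')$.

Let the agents follow better reply with inertia in the extended game. We say that $\mathcal E$ *solves* $\mathcal G$ if, from every initial action, state and mode, there almost surely exist $T$ and $a^*$ such that
$$a(t)=a^*\quad\text{and}\quad[a^*,x(t)]\text{ is an RSE of the original game }\mathcal G\qquad\text{for all }t\ge T.$$
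A coordinator is *universal* for a class $\mathcal C$ if it solves every game in $\mathcal C$ with the given $n$ and $k$. The least number of modes of such a coordinator is denoted by $\mu_{\mathcal C}(n,k)$.

Large transfers alone do not make a coordinator universal. They can force any joint action, but the coordinator does not know which joint actions are equilibria.

## 3 A universal coordinator

### 3.1 Available information

The coordinator constructed here reads only the checksum
$$\sigma(a)=(a_1+\dots+a_n)\bmod k\ \in K.$$
Every unilateral change of action changes the checksum.

Two sets of modes are assigned to each value $s\in K$. The set $S_s$ contains the modes in which checksum $s$ is fined. The set $C_s$ contains the modes in which the coordinator settles while the checksum stays at $s$.

**Definition 4** *(Code).* A family of subsets $(S_s,C_s)_{s\in K}$ of $Y$ is a *code* if

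- **(C1)** the sets $S_s$ are pairwise disjoint, and $S_s\cap C_s=\emptyset$ for all $s$;
- **(C2)** $S_s\not\subseteq C_r$ and $C_r\not\subseteq S_s$ for all $r,s$;
- **(C3)** the relation $r\to s$, defined by $r\ne s$ and $C_r\subseteq C_s\cup S_s$, has no directed cycle.

By (C2), all these sets are nonempty. Define
$$d(k)=\min\big\{d\in\mathbb Z_{\ge0}:\ \max\{2^d-1,\ 3^d-4d-1\}\ge k\big\}.$$
Then $d(k)\le k$ and $d(k)=\log_3k+O(1)$. The first values are as follows.

| $k$ | 2–3 | 4–14 | 15–64 | 65–222 | 223–704 |
|---|---|---|---|---|---|
| $d(k)$ | 2 | 3 | 4 | 5 | 6 |

**Proposition 5.** *For every $k\ge2$ there is a code with $|Y|=k+d(k)$.*

### 3.2 The flow of the coordinator

Given a code, the coordinator acts as follows in each period.

**(i)** It fines every agent if the current mode fines the current checksum:
$$\tau_i(a,y)=\begin{cases}-2,&y\in S_{\sigma(a)},\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

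**(ii)** It draws the next mode from
$$Q(a;y,\cdot)=\begin{cases}\text{the uniform distribution on }C_{\sigma(a)},&y\in C_{\sigma(a)},\\ \text{the uniform distribution on }Y,&y\notin C_{\sigma(a)}.\end{cases}\tag{2}$$

The second case of (2) is called an *alarm*.

**Remark 6.** Starting a global search after a change of action is the idea of [4] and [3]. Here the mode performs both the test and the search. An alarm signals that the mode no longer matches the checksum. When the checksum is fined, every deviation escapes the fine, so the agents search globally while playing only better replies. Some changes of action raise no alarm, but by (C3) they cannot form a cycle that is safe from alarms.

### 3.3 Convergence under the proposed coordinator

**Theorem 7.** *Let $\mathcal E$ be defined from a code by (1) and (2), and let $\mathcal G\in\mathcal R$ have any number of agents and states.*

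1. *$\mathcal E$ solves $\mathcal G$, and almost surely only finitely many fines are charged.*
2. *The pair $[a,(x,y)]$ is an RSE of the extended game if and only if $[a,x]$ is an RSE of $\mathcal G$ and $y\in C_{\sigma(a)}$.*

Thus the coordinator neither creates nor destroys equilibria. The proof is given in the Appendix.

**Example 8.** For $k=2$, take
$$Y=\{f_0,f_1,p_0,p_1\},\qquad S_s=\{f_s\},\qquad C_s=\{p_s\}.$$
These four modes solve every two-action game in $\mathcal R$.

After rescaling payoffs, this includes the four-state example in [3, Section 3.3] on which the two-memory algorithm fails. In that example, play arrives at state 2 after repeating CC. Progress requires CD, but D is not a better reply for agent 2. Identify C with $0$ and D with $1$. In mode $f_0$ the action CC is fined, so the missing move becomes a better reply.

## 4 Minimal size of a universal coordinator

### 4.1 The exact minimum

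Definition 3 allows transfers that are arbitrarily large and differ between agents. It also allows both $Q$ and $\tau_i$ to depend on the whole joint action. With many agents, none of this saves a single mode.

**Theorem 9.** *For all $n,k\ge2$ we have $\mu_{\mathcal R}(n,k)\le k+d(k)$. If $n\ge10k^4$, then*
$$\mu_{\mathcal R}(n,k)=k+d(k).$$

The proof tests an arbitrary coordinator on games with at most four states. An averaging argument then finds $k$ joint actions on which it must have essentially the structure of Definition 4.

The base 3 has a simple explanation. Each checksum needs a fining mode of its own, and no set $C_r$ may contain all the fining modes of a checksum. An extra mode that never fines gives $C_r$ two options: include it or not. An extra mode that duplicates a fining mode gives three options: include the first copy, the second, or neither.

### 4.2 Self-loops, few agents, and two memories

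Linear growth in $k$ requires both many agents and the absence of self-loops.

**Theorem 10.** *Let $\ell=\lceil\log_2(k+1)\rceil$. For all $n,k\ge2$,*

1. $\ell\le\mu_{\mathcal L}(n,k)\le\ell+1$;
2. $\ell-1\le\mu_{\mathcal N}(n,k)\le\ell+1$;
3. $\ell\le\mu_{\mathcal R}(n,k)\le\ell+2^n$.

Giving the agents a second period of memory removes only the logarithmic term of Theorem 9.

**Proposition 11.** *Suppose the agents follow the two-memory algorithm in the extended game, and $n\ge10k^4$. Then the least number of modes of a coordinator universal for $\mathcal R$ lies between $k$ and $k+2$.*

## 5 Conclusion

Under reachability alone, $k+d(k)$ added modes make better reply with inertia converge to a recurrent state equilibrium in every state-based game. With many agents, no smaller number does so. With self-loops, about $\log_2k$ modes are necessary and sufficient. The threshold $10k^4$ has not been optimized, and no claim of time efficiency is made. The exact minimum for smaller numbers of agents remains open.

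# Appendix

## A The extended game and its Markov chain

Under better reply with inertia, the *configuration* $(a(t-1),x(t),y(t))$ is a finite Markov chain. Let $D(a,x,y)$ be the set of joint actions $b$ such that each $b_i$ either equals $a_i$ or is a strict better reply to $a$ at $(x,y)$ in the extended game. The transition $(a,x,y)\to(b,x',y')$ has positive probability exactly when
$$b\in D(a,x,y),\qquad P(b;x,x')>0,\qquad Q(b;y,y')>0.$$
Almost surely the chain enters a recurrent class and visits each of its elements infinitely often. Hence $\mathcal E$ solves $\mathcal G$ if and only if, in every recurrent class, the action is constant and all pairs $[a,x]$ are RSEs of $\mathcal G$.

The lower bounds use the following notation for an arbitrary coordinator.

- A *line of agent $i$* is a set of $k$ joint actions that share the same $a_{-i}$.
- $D^\tau(a,y)$ is the set $D(a,x,y)$ when all original payoffs are zero.
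- A mode $y$ is *calm at $a$* if $D^\tau(a,y)=\{a\}$.
- $C(a)$ is the largest set of modes that are calm at $a$ and form a closed set for $Q(a;\cdot,\cdot)$. It is the union of all such sets, and may be empty.

For $a\ne b$ on a line of agent $i$, put
$$E(a,b)=\{y\in C(a):\ \tau_i(b,y)=\tau_i(a,y)\}.$$

## B Some lemmas used in the proofs

The first lemma serves the upper bounds. Given a recurrent class $\mathcal K$, call $[a,x]$ *open* if $(a,x,y)\in\mathcal K$ for every $y\in Y$.

**Lemma 12.** *Let $\mathcal G\in\mathcal R$, and let $Q$ be given by (2) with nonempty sets $C_s$. Assume the following.*

- **(H1)** *If $y\in C_{\sigma(a)}$, then $\tau_i(a,y)=0\ge\tau_i(b,y)$ for all $i$ and $b$.*
- **(H2)** *There is $h:K\to\mathbb R$ with this property. Whenever $\sigma(a)\ne\sigma(b)$, some $y\in C_{\sigma(a)}$ has $\tau_i(b,y)=0$ for all $i$, and either $y\notin C_{\sigma(b)}$ or $h(\sigma(b))>h(\sigma(a))$.*
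- **(H3)** *In every recurrent class, if $[a,x]$ is open and $P(b;x,x')>0$, then $[b,x']$ is open.*

*Then the coordinator solves $\mathcal G$, and almost surely the realized transfers are eventually zero.*

*Proof.* Call $(a,x,y)$ *locked* if $[a,x]$ is an RSE of $\mathcal G$ and $y\in C_{\sigma(a)}$. By (H1), no agent has a better reply at a locked configuration. So $a$ is repeated, no transfer is made, and the next configuration is locked. It suffices to show that every recurrent class $\mathcal K$ contains a locked configuration.

*Case 1: some transition in $\mathcal K$ is an alarm.* Every mode has positive probability after an alarm, so an open pair exists. Starting from it, apply (H3) along a path to the state of an RSE $[a^*,x^*]$, and then once more with the action $a^*$. This gives an open pair that is an RSE. Hence $\mathcal K$ contains a locked configuration.

*Case 2: no transition in $\mathcal K$ is an alarm.* Every element of $\mathcal K$ is entered by a transition within $\mathcal K$. By (2), if $[a,x]$ occurs in $\mathcal K$, then $(a,x,y)\in\mathcal K$ for all $y\in C_{\sigma(a)}$.

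Choose an occurring pair $[a,x]$ that maximizes $h(\sigma(a))$. By inertia, $[a,x']$ occurs for every $x'\in X(a|x)$. Suppose that $b_i\in B_i(a;x')$ in $\mathcal G$ for some such $x'$. Put $b=(b_i,a_{-i})$, so that $\sigma(b)\ne\sigma(a)$, and take $y$ from (H2). In mode $y$ the transfers at $a$ and $b$ are zero, so $b\in D(a,x',y)$. Playing $b$ either raises an alarm or increases $h$, and both are impossible.

Therefore $a$ is a Nash equilibrium throughout $X(a|x)$. This set is nonempty and closed for $P(a;\cdot,\cdot)$, so it contains a recurrent state $x^*$. Then $[a,x^*]$ is an RSE, and $\mathcal K$ contains a locked configuration. $\Box$

**Lemma 13.** *Let $\mathcal E$ be any coordinator. In (ii) and (iii), let $a\ne b$ lie on a common line.*

- **(i)** *If $\mathcal E$ is universal for $\mathcal N$, then $C(a)\ne\emptyset$ for every $a$.*
- **(ii)** *If $\mathcal E$ is universal for $\mathcal N$, then $E(a,b)\neq\emptyset$.*
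- **(iii)** *If $\mathcal E$ is universal for $\mathcal L$, then $E(a,b)\not\subseteq C(b)$ or $E(b,a)\not\subseteq C(a)$. In particular, $C(a)\ne C(b)$.*
- **(iv)** *If $\mathcal E$ is universal for $\mathcal R$, then for all $a,b\in A$ there is $y\notin C(b)$ with $b\in D^\tau(a,y)$.*

*Proof.* Fix $\delta\in(0,1)$ smaller than every positive difference between two values of any $\tau_i$. At a state whose payoffs lie in $[0,\delta]$, a deviation is a better reply in the extended game exactly when it raises the transfer, or keeps the transfer and raises the payoff.

Let $u^a$ be the normal form game that pays each agent $j$ the amount $\delta$ for playing $a_j$, and $0$ otherwise. Its only Nash equilibrium is $a$.

(i) Attach $\mathcal E$ to $u^a$ and take a recurrent class. Its action is constantly $a$. Its modes are therefore calm at $a$ and form a closed set for $Q(a;\cdot,\cdot)$.

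(ii) Attach $\mathcal E$ to $u^b$ and start from action $a$ and a mode in $C(a)$. No deviation raises a transfer, and only the deviation to $b$ raises a payoff. If $E(a,b)=\emptyset$, that deviation lowers the transfer in every mode of $C(a)$. Then $a$ is played forever, contradicting universality.

(iii) Take states $1,2,3$ with payoffs $u^a$, $u^b$ and $0$, respectively. State 3 is absorbing. From state 1 or 2, the next state is uniform on $\{1,2\}$ under $a$ or $b$, and uniform on $\{1,2,3\}$ under any other joint action. Other joint actions exist because $|A|\ge4$. This game belongs to $\mathcal L$, and all its RSEs have state 3.

Suppose that $E(a,b)\subseteq C(b)$ and $E(b,a)\subseteq C(a)$. From $(a,x,y)$ with $x\in\{1,2\}$ and $y\in C(a)$, the action can change only to $b$, and only if $y\in E(a,b)$. The next mode then lies in $C(b)$. The same holds with $a$ and $b$ exchanged. So the nonempty set
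$$\big(\{a\}\times\{1,2\}\times C(a)\big)\cup\big(\{b\}\times\{1,2\}\times C(b)\big)$$
is closed, contradicting universality.

(iv) We use a combination lock, a device that goes back to Moore [10]. Take states $0,1,2,3$ and deterministic transitions
$$0\xrightarrow{\ a\ }1\xrightarrow{\ b\ }2\xrightarrow{\ \text{any action other than }b\ }3 .$$
State 3 is absorbing, and all remaining transitions lead to 0. At state 0, agent 1 receives 1 if the actions of agents 1 and 2 agree, and agent 2 receives 1 if they differ. All other payoffs are zero.

State 0 has no pure Nash equilibrium. Under any fixed action, every recurrent class other than $\{3\}$ contains 0. So the game belongs to $\mathcal R$, and all its RSEs have state 3.

Play started in state 0 must reach state 3. Just before doing so, it passes through consecutive configurations $(a,1,y)$ and $(b,2,y')$, and the action changes at the second. Payoffs vanish at states 1 and 2, so $b\in D^\tau(a,y)$ and $y'$ is not calm at $b$. Since $Q(b;y,y')>0$, we have $y\notin C(b)$. $\Box$

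The next lemma concerns the transfers alone. It is related in spirit to Dushnik's problem [11] on families of orders in which each element precedes any given few others, but no result on that problem is used.

**Lemma 14.** *Let $|Y|\le2k$ and $n\ge10k^4$. There are an agent $i$, a line $L$ of agent $i$, and, for each $a\in L$, a set $S(a)\subseteq Y$ and a joint action $\hat a\in A$, such that:*

- **(a)** *if $a\in L$ and $y\in S(a)$, then $a$ is the unique minimizer of $\tau_i(\cdot,y)$ on $L$;*
- **(b)** *if $a,b\in L$ and $b\in D^\tau(\hat a,y)$, then $y\in S(a)$.*

*Proof.* Write $q=|Y|$. For $a\in A$ and $y\in Y$, let $J(a,y)$ be the set of agents $j$ such that $a$ is not the unique minimizer of $\tau_j(\cdot,y)$ on $j$'s line through $a$. Define
$$S(a)=\{y\in Y:\ |J(a,y)|<3k^2\}.$$
An agent in $J(a,y)$ has at most $k-1$ possible actions in the product set $D^\tau(a,y)$. Hence
$$y\notin S(a)\quad\Longrightarrow\quad\frac{|D^\tau(a,y)|}{|A|}\le\Big(1-\frac1k\Big)^{3k^2}\le e^{-3k}.\tag{3}$$

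For each of the at most $2^q$ values of the map $S(\cdot)$, fix one joint action with that value. Let $\hat a$ be the representative with $S(\hat a)=S(a)$. Call $b$ *bad* if $b\in D^\tau(\hat a,y)$ for some representative $\hat a$ and some $y\notin S(\hat a)$. By (3), the fraction of bad joint actions is at most $q2^qe^{-3k}$.

Choose $i$ uniformly, and then a line $L$ of agent $i$ uniformly. A uniform point of $L$ is uniform in $A$ and independent of $i$. Using $q\le2k$ and $2k^2\le3^k$, the expected number of bad points of $L$ is at most
$$kq2^qe^{-3k}\le2k^24^ke^{-3k}\le(12/e^3)^k<0.36 .$$
The expected number of pairs $(a,y)$ with $a\in L$, $y\in S(a)$ and $i\in J(a,y)$ is at most
$$kq\,\frac{3k^2}{n}\le\frac{6k^4}{n}\le0.6 .$$
The two expectations sum to less than 1, so both counts are zero for some $i$ and $L$. The vanishing of the second count gives (a), and that of the first gives (b). $\Box$

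**Lemma 15.** *Suppose $(S_s,C_s)_{s\in K}$ satisfies (C1) and (C2), and there are no $r,s$ with $r\to s\to r$. Then $|Y|\ge k+d(k)$.*

*Proof.* Put $g_s=|S_s|\ge1$, $z=|Y\setminus\bigcup_sS_s|$ and $d=|Y|-k$. By (C1), $\sum_s(g_s-1)=d-z$, so $0\le z\le d$.

Let $\mathcal F$ be the family of subsets of $Y$ that contain none of the sets $S_s$. Then
$$|\mathcal F|=2^z\prod_s(2^{g_s}-1).$$
By (C1) and (C2), $\mathcal F$ includes the families
$$\mathcal F_s=\{C_s\cup U:\ U\subsetneq S_s\}\quad(s\in K),\qquad\mathcal F_*=\{U:\ U\subsetneq S_s\text{ for some }s\}.$$
Their sizes are $|\mathcal F_s|=2^{g_s}-1$ and $|\mathcal F_*|=1+\sum_s(2^{g_s}-2)$.

These families are pairwise disjoint. A common member of $\mathcal F_r$ and $\mathcal F_s$ with $r\ne s$ would give $r\to s\to r$. A common member of $\mathcal F_r$ and $\mathcal F_*$ would give $C_r\subseteq S_s$ for some $s$. Adding the sizes yields
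$$k+1+2\sum_s(2^{g_s}-2)\le2^z\prod_s(2^{g_s}-1).$$
For every integer $g\ge1$ we have $2^g-2\ge2(g-1)$ and $2^g-1\le3^{g-1}$. Therefore
$$k\le2^z3^{d-z}-4(d-z)-1 .$$
The right side is convex in $z$, so on $[0,d]$ it is largest at an endpoint. Thus $k\le\max\{3^d-4d-1,\ 2^d-1\}$, which gives $d\ge d(k)$. $\Box$

## C The proofs of the main results

### Proof of Proposition 5

Write $d=d(k)$. If $k\le3$, then $d=2$. Take singletons $S_s=\{f_s\}$, and let the $C_s$ be distinct nonempty subsets of a set of two further modes. Conditions (C1) and (C2) are immediate. Since $r\to s$ implies $C_r\subsetneq C_s$, (C3) also holds.

Now let $k\ge4$. Then $3\le d\le k$. Since $3^d-4d-1\ge2^d-1$ for $d\ge3$, we have $k\le3^d-4d-1$. Put
$$S_s=\{(s,1),(s,2)\}\quad(0\le s<d),\qquad S_s=\{f_s\}\quad(d\le s<k).$$
Let $Y$ be the union of these sets, so that $|Y|=k+d$.

A *word* is a subset of $\bigcup_{s<d}S_s$ with at most one element in each $S_s$. There are $3^d-2d-1$ words with at least two elements. For $s<d$, define
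$$C_s=\{(s+1,1),(s+2,2)\},$$
with first coordinates taken modulo $d$. These $d$ sets are pairwise disjoint, so a set of at most three elements contains at most one of them. Hence the $3d$ words
$$C_s,\qquad C_s\cup\{(s,1)\},\qquad C_s\cup\{(s,2)\}\qquad(s<d)\tag{4}$$
are distinct. For $s\ge d$, choose the $C_s$ to be distinct words outside (4), each with at least two elements. This is possible because $3^d-5d-1\ge k-d$.

Condition (C1) holds because $d\ge3$. No word contains a set $S_s$, and no word with at least two elements lies inside one. This gives (C2).

For (C3), put $h(s)=5$ if $s<d$, and $h(s)=2|C_s|$ otherwise. In both cases $h(s)\le2|C_s|+1$. Let $r\to s$.

- If $s\ge d$, then $C_r\subsetneq C_s$. So $h(s)\ge2|C_r|+2>h(r)$.
- If $s<d$, then $C_r\subseteq C_s\cup\{(s,e)\}$ for some $e\in\{1,2\}$. The inclusion is strict, since the three-element words in (4) were not used. Thus $C_r$ has two elements and meets $C_s$. This forces $r\ge d$, and so $h(r)=4<h(s)$.

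Hence $h$ increases strictly along $\to$, and there is no cycle. $\Box$

### Proof of Theorem 7

We check the hypotheses of Lemma 12. Condition (H1) follows from (1) and (C1).

By (C3), there is a function $h$ that increases strictly along $\to$. Let $r=\sigma(a)$ and $s=\sigma(b)$ be different. If $r\to s$ fails, choose $y\in C_r\setminus(C_s\cup S_s)$. If $r\to s$ holds, choose $y\in C_r\setminus S_s$, which exists by (C2). This gives (H2).

For (H3), let $[a,x]$ be open and $P(b;x,x')>0$. By (C2), there is $y\in S_{\sigma(a)}\setminus C_{\sigma(b)}$. In mode $y$, every unilateral deviation from $a$ changes the checksum and, by (C1), avoids the fine. It gains 2 in transfer and loses at most 1 in payoff, so $D(a,x,y)=A$. Playing $b$ raises an alarm, and therefore $[b,x']$ is open. This proves part 1.

For part 2, fix $a$. Under $Q(a;\cdot,\cdot)$, the modes outside $C_{\sigma(a)}$ are transient. Inside $C_{\sigma(a)}$, successive modes are independent and uniform. The recurrent classes of the extended state under $a$ are therefore the sets $R\times C_{\sigma(a)}$, where $R$ is a recurrent class of $P(a;\cdot,\cdot)$.

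If $a$ is a Nash equilibrium of the original game throughout $R$, then by (H1) it is one of the extended game throughout $R\times C_{\sigma(a)}$. The converse holds because, by (H2), each unilateral deviation is free of fines in some mode of $C_{\sigma(a)}$. $\Box$

### Proof of Theorem 9

The upper bound follows from Proposition 5 and Theorem 7.

For the lower bound, let $\mathcal E$ be universal for $\mathcal R$, with $n\ge10k^4$. Since $k+d(k)\le2k$, we may assume $|Y|\le2k$. Take the line $L=\{a^0,\dots,a^{k-1}\}$ from Lemma 14, and set
$$S_s=S(a^s),\qquad C_s=C(a^s).$$
We verify the hypotheses of Lemma 15.

By Lemma 14(a), the sets $S_s$ are pairwise disjoint, and no mode of $S_s$ is calm at $a^s$. This is (C1).

Apply Lemma 13(iv) to the pair $(\widehat{a^s},a^r)$. It gives $y\notin C_r$ with $a^r\in D^\tau(\widehat{a^s},y)$. By Lemma 14(b), $y\in S_s$. Thus $S_s\not\subseteq C_r$ for all $r,s$.

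For $r\ne s$, Lemma 14(a) also gives
$$E(a^r,a^s)\subseteq C_r\setminus S_s.\tag{5}$$
So $C_r\not\subseteq S_s$ by Lemma 13(ii). For $r=s$, the same conclusion follows from (C1) and Lemma 13(i). This completes (C2).

Finally, by (5), $r\to s$ implies $E(a^r,a^s)\subseteq C_s$. Lemma 13(iii) therefore rules out $r\to s\to r$. Lemma 15 now gives $|Y|\ge k+d(k)$. $\Box$

**Remark 16.** The lower bound also holds if the designer may choose the initial mode. The proof of Lemma 13(i), applied to a recurrent class reachable from that mode, shows that play in $u^a$ reaches the action $a$ with a mode in $C(a)$. In (ii) and (iii), put in front of the test game a transient state with payoffs $u^a$. Under every action, let it move to the first state of the test game with probability $1/2$ and stay put otherwise. The closed sets used there are then entered with positive probability. Part (iv) places no condition on the initial mode.

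### Proof of Theorem 10

*Upper bounds.* Let $Z$ be a set of $\ell$ modes in which all transfers are zero, and let the $C_s$ be distinct nonempty subsets of $Z$. Further modes are added below, and $Q$ is defined by (2). Condition (H1) is immediate. Condition (H2) holds with $h(s)=|C_s|$, because for $r\ne s$ either $C_r\not\subseteq C_s$ or $|C_r|<|C_s|$. Every transition from a mode outside $Z$ is an alarm. It remains to arrange (H3).

For part 3, add the modes $\eta\in\{-1,1\}^n$, with $\tau_i(a,\eta)=2\eta_ia_i$. Given $a$ and $b$, choose $\eta$ so that $\eta_i(b_i-a_i)\ge0$ for all $i$. Then $b\in D(a,x,\eta)$, which gives (H3).

For part 1, add a single mode $*$, with
$$\tau_1(a,*)=-2\sigma(a),\qquad\tau_i(a,*)=2\sigma(a)\quad(i\ge2).$$
In this mode, resetting a nonzero checksum to 0 is a better reply for agent 1. At checksum 0, every change of action is a better reply for any other agent. Alternating such moves leads from any joint action to any joint action of checksum 0. At most one further move of agent 2 then reaches any given $b$.

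In a game of $\mathcal L$, the state stays at $x$ and the mode stays at $*$ during these moves with positive probability. So if $[a,x]$ is open, the recurrent class contains $(b,x,*)$. Repeating $b$ gives (H3). The upper bound in part 2 follows because $\mathcal N\subset\mathcal L$.

*Lower bounds.* Write $q=|Y|$. If $\mathcal E$ is universal for $\mathcal L$, then by Lemma 13(i) and (iii) the sets $C(a)$ along a line are nonempty and distinct. So $2^q-1\ge k$, which gives the lower bounds in parts 1 and 3.

Now let $\mathcal E$ be universal for $\mathcal N$. View the joint actions $(a_1,a_2,0,\dots,0)$ with $a_1,a_2\ge1$ as the edges of a complete bipartite graph with $k-1$ vertices on each side. Colour each edge $a$ by the nonempty set $C(a)$.

Suppose some cycle has a single colour $C$. List its edges in cyclic order as $a^1,\dots,a^{2p}$. Consecutive ones differ in the action of one agent, alternately agent 1 and agent 2. Give the agent who moves from $a^j$ to $a^{j+1}$ the payoff $1/2$ at $a^j$ and $1$ at $a^{j+1}$. Set all other payoffs to zero.

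The all-zero joint action is a Nash equilibrium, so this game belongs to $\mathcal N$. At $a^j$ there is exactly one better reply in this game, and it leads to $a^{j+1}$. Calm modes add no better replies. Hence the configurations with action on the cycle and mode in $C$ form a closed set containing no equilibrium. This contradicts universality.

Each colour class is therefore a forest, with at most $2k-3$ edges. So
$$2^q-1\ge\frac{(k-1)^2}{2k-3}>\frac{k-1}{2}.$$
Thus $2^{q+1}>k+1$, and $q\ge\ell-1$. $\Box$

### Proof of Proposition 11

*Lower bound.* Modify the lock of Lemma 13(iv) so that its forward transitions are
$$0\xrightarrow{\ a\ }1\xrightarrow{\ a\ }2\xrightarrow{\ b\ }3 .$$
Start from state 0. At state 2 the last two joint actions both equal $a$, so the two-memory algorithm takes a better reply step. Hence, for all $a$ and $b$, some mode $y$ has $b\in D^\tau(a,y)$. If $|Y|\le2k$, the $k$ sets $S(a)$ of Lemma 14 are then nonempty by (b) and pairwise disjoint by (a). So $|Y|\ge k$.

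*Upper bound.* Use (1) and (2) with
$$Y=\{f_0,\dots,f_{k-1},p_0,p_1\},\qquad S_s=\{f_s\},\qquad C_0=\{p_0\},\qquad C_s=\{p_1\}\ \ (s\ne0).$$
Consider a recurrent class of the finite chain $(a(t-2),a(t-1),x(t),y(t))$.

Suppose first that the class contains an alarm. After an alarm, the mode that fines the current checksum has positive probability. In that mode every joint action is possible, and each raises another alarm. Play can therefore be led to an RSE $[a^*,x]$, with $a^*$ played twice in a row and the mode in $C_{\sigma(a^*)}$. From then on $a^*$ is played forever.

Suppose instead that the class contains no alarm. Then its mode is constantly $p_0$ or constantly $p_1$. A step with full support could raise an alarm, so no such step occurs and the action is a constant $a$. All transfers vanish in these modes, so $a$ is a Nash equilibrium at every state of the class. These states form a recurrent class of $P(a;\cdot,\cdot)$.

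In both cases the class has a constant action and consists of RSEs. $\Box$

## References

[1] H. P. Young. *Strategic Learning and Its Limits*. Oxford University Press, 2004.

[2] J. R. Marden. State based potential games. *Automatica*, 48(12):3075–3088, 2012.

[3] C. Li, Y. Xing, F. He, and D. Cheng. A strategic learning algorithm for state-based games. arXiv:1809.05797, 2018.

[4] S. Hart and A. Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. *Games and Economic Behavior*, 57(2):286–303, 2006.

[5] Y. Babichenko. Uncoupled automata and pure Nash equilibria. *International Journal of Game Theory*, 39(3):483–502, 2010.

[6] A. D. Jaggard, N. Lutz, M. Schapira, and R. N. Wright. Self-stabilizing uncoupled dynamics. arXiv:1403.5791, 2014.

[7] D. Monderer and M. Tennenholtz. k-Implementation. *Journal of Artificial Intelligence Research*, 21:37–62, 2004.

[8] B. H. Zhang, G. Farina, I. Anagnostides, et al. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.

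[9] B. H. Zhang, T. Lin, Y. Chen, and T. Sandholm. Learning a game by paying the agents. arXiv:2503.01976, 2025.

[10] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.

[11] B. Dushnik. Concerning a certain set of arrangements. *Proceedings of the American Mathematical Society*, 1:788–796, 1950.
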